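# No Dimension Characterizes Distribution-Free Property Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour and Kalai asked whether property testing has a notion of dimension comparable to the VC dimension. We answer negatively for distribution-free testing of Boolean functions, the model that corresponds to PAC learning. The cost of testing a class can grow arbitrarily fast as the proximity parameter decreases, with or without membership queries. It follows that no dimension bounds this cost for all testable classes. On finite domains, no numerical parameter is bounded exactly on the families that are testable at a cost independent of the domain size. For testers with queries we also rule out scale-sensitive dimensions. Finally, we show that parities over an infinite set of variables are testable if and only if that set has cardinality below $\aleph_\omega$. On arbitrary domains, testability is therefore not determined by finite configurations, and it can be independent of ZFC.

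## 1 Introduction

For distribution-free learning of Boolean functions, one integer answers two questions. Finiteness of the VC dimension decides whether a class is learnable, and its value bounds the sample size at every accuracy [BEHW89].

Goldreich, Goldwasser and Ron [GGR98] introduced the corresponding testing problem. A tester must decide whether an unknown function belongs to the class or is far from it under an unknown distribution. It sees labelled examples and may also be allowed membership queries [HK07]. The VC dimension does not govern this problem: the class of all functions, for instance, needs no testing. One would like to know what takes its place.

Balcan, Blais, Blum and Yang [BBBY12] record that Mansour and Kalai *"posed the question of whether comparable notions of dimension might exist for testing."* They give such notions for passive and active testing relative to one given distribution. In the distribution-free model, Blais, Ferreira Pinto and Harms [BFH21] derive lower bounds from their lower VC dimension, and Chen et al. [CFHPS26] derive upper bounds from stable compression schemes. Neither is a characterization. After recalling the VC bounds for learning, Ferreira Pinto and Harms [FH25] note that *"there is no similar characterization of the sample complexity for testing."*

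We prove that no such dimension exists. Our starting point is the method that Lechner and Ben-David [LB23] devised for distribution learning. They hide arbitrarily hard finite problems in components of vanishing probability, and then diagonalize against any proposed dimension.

Their construction does not apply directly, because a distribution-free adversary would put all the probability on the hard component. We replace the small mixture weight by a disjunction. The class demands that *at least one* of $K$ disjoint rows be a codeword. Under every distribution some row has mass at most $1/K$, so this constraint is invisible at distances above $1/K$. At distance $1/(4K)$ it can be as hard to test as we wish.

### 1.1 Notions of characterization of testability

As in [LB23], we separate two goals.

1. A *quantitative* characterization bounds the cost of testing in terms of a dimension and the proximity parameter.
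2. A *qualitative* characterization only tells testable classes from the others. It may be scale-free, like finiteness of the VC dimension, or scale-sensitive, like finiteness of the fat-shattering dimension at every scale.

We rule out quantitative and scale-free characterizations, both with and without queries. With queries, we rule out scale-sensitive characterizations as well.

### 1.2 Paper outline

Section 2 defines the model. Section 3 defines the notions of characterization and gives general criteria that exclude them. Section 4 contains the main construction. It proves the quantitative result (Theorem 1), the scale-free results (Theorems 2 and 3) and the scale-sensitive result (Theorem 4). Section 5 treats arbitrary domains (Theorem 5), and Section 6 discusses related work. Two lower-bound proofs are in the appendix.

## 2 Setup

### 2.1 Testing model

Write $\mathbb N=\{1,2,\dots\}$. A *class* is a nonempty set $H\subseteq\{0,1\}^X$. Its *trace* on $A\subseteq X$ is the set $H|_A$ of restrictions of its members to $A$. Unless stated otherwise, $X=\mathbb N$. All distributions in this paper have countable support. A function $f$ is *$\epsilon$-far* from $H$ under $D$ if $\inf_{h\in H}D(f\ne h)>\epsilon$.

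**Definition 1.** A *tester of cost $m$* receives $m$ independent examples $(x,f(x))$ with $x\sim D$. It then draws a decision tree of depth at most $m$, from a distribution that may depend on the examples, and runs it on $f$. Inner nodes query values of $f$, and leaves accept or reject.

It is an *$\epsilon$-tester for $H$* if, for every $D$ and $f$:

- it accepts with probability at least $2/3$ when $f\in H$;
- it rejects with probability at least $2/3$ when $f$ is $\epsilon$-far from $H$ under $D$.

Let $q_H(\epsilon)$ be the least cost of an $\epsilon$-tester. Let $m_H(\epsilon)\ge q_H(\epsilon)$ be the least cost of one that makes no queries. We call $H$ *query-testable*, respectively *sample-testable*, if $q_H(\epsilon)$, respectively $m_H(\epsilon)$, is finite for all $\epsilon\in(0,1)$.

An $\epsilon$-tester is *strong* if it never rejects a member of $H$ and rejects $\epsilon$-far functions with probability at least $0.9$.

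We use two classical tests for the uniform distribution.

**Fact 1** ([BLR93]; [BGS98], see [O14, §7.1]). There is an absolute constant $c_0$ with the following property. Let $\mathcal T$ be either the set of linear functions on a finite vector space over $\mathbb F_2$, or the set of coordinate projections on a finite cube $\{0,1\}^G$. There is a test with $c_0$ queries that always accepts members of $\mathcal T$. It rejects with probability at least $0.9$ every function that differs from each member of $\mathcal T$ on more than a tenth of the points.

### 2.2 Some notions of order and topology

For $\rho,\sigma\in\mathbb N^{\mathbb N}$, we say that $\sigma$ *eventually dominates* $\rho$ if $\sigma(k)\ge\rho(k)$ for all large $k$. A set of functions is *cofinal* if every $\rho$ is eventually dominated by one of its members.

Let $\Omega=\{0,1\}^{\mathbb N}$ carry the product topology. The open sets form $\Sigma^0_1$, the complements of $\Sigma^0_r$ sets form $\Pi^0_r$, and the countable unions of $\Pi^0_r$ sets form $\Sigma^0_{r+1}$. The family $\Sigma^0_{r+1}$ contains $\Sigma^0_r\cup\Pi^0_r$ and is closed under finite intersections and countable unions. For each $r$, some $\Pi^0_r$ subset of $\Omega$ is not $\Sigma^0_r$ [K95, §22]. We need the following standard normal form.

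**Claim 1.** Let $r\in\{3,4\}$. There are sets $C_{K,t}\subseteq\Omega$ for $K,t\in\mathbb N$, empty when $t<K$, such that
$$E=\{y:\text{ for every }K,\ y\in C_{K,t}\text{ for only finitely many }t\}$$
is not $\Sigma^0_r$. The sets $C_{K,t}$ are clopen if $r=3$ and closed if $r=4$.

*Proof.* Take $E\in\Pi^0_r\setminus\Sigma^0_r$ and write $E=\bigcap_K E_K$ with $E_K\in\Sigma^0_{r-1}$. For fixed $K$, the complement of $E_K$ is the intersection of a decreasing sequence of sets $U_i\in\Sigma^0_{r-2}$.

If $r=3$, each $U_i$ is open, so it is a countable disjoint union of clopen pieces. If $r=4$, each $U_i$ is a countable disjoint union of differences of closed sets. Such a difference is the intersection of a closed set with an open set, so $U_i$ is a countable disjoint union of closed pieces.

List the pieces of all the $U_i$, with repetitions, as $C_{K,K},C_{K,K+1},\dots$. A point $y$ lies in exactly one piece for each $i$ with $y\in U_i$. It therefore lies in infinitely many pieces exactly when $y\notin E_K$. ∎

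## 3 Notions of characterization of testability

### 3.1 Quantitative characterization

The next definition and lemma adapt the weak sample complexity dimension and the cofinality lemma of [LB23].

**Definition 2.** A *complexity dimension* for query testing assigns a number $d(H)\in\mathbb N$ to every query-testable class, in such a way that some function $\beta:\mathbb N\times(0,1)\to\mathbb N$ satisfies
$$q_H(\epsilon)\le\beta(d(H),\epsilon)$$
for all these classes and all $\epsilon$. For sample testing, use sample-testable classes and $m_H$.

Nothing is assumed about how $d$ is defined. Real-valued dimensions with $\beta$ nondecreasing in $d$ are covered too, by rounding up.

**Lemma 1.** Suppose that the functions $k\mapsto q_H(1/(4k))$, for sample-testable $H$, are cofinal. Then neither model has a complexity dimension.

*Proof.* A dimension for either model gives $q_H(\epsilon)\le\beta(d(H),\epsilon)$ for every sample-testable $H$. Put $\rho(k)=1+\max_{i\le k}\beta(i,1/(4k))$. Then $q_H(1/(4k))<\rho(k)$ for all $k\ge d(H)$. So none of these functions eventually dominates $\rho$. ∎

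### 3.2 Qualitative characterization

In [LB23], the evidence for hardness is a finite subclass. This is too restrictive here, since every class is contained in the testable class of all functions. We allow the evidence to be an entire finite trace, which also records the patterns that are absent.

**Definition 3.** A dimension has *finite character* if it has the form
$$d(H)=\sup_{A\subseteq X\text{ finite}}w(A,H|_A)$$
for an arbitrary function $w$ with nonnegative integer values.

- A *scale-free condition* is a countable disjunction of finite Boolean combinations of statements "$d(H)<\infty$".
- A *scale-sensitive condition* is a countable disjunction of finite Boolean combinations of statements "$d_i(H)<\infty$ for all $i\in\mathbb N$".

All the dimensions must have finite character, and different statements may use different dimensions.

**Examples.** The VC dimension, the Littlestone dimension, the star number and the hollow star number have finite character. So does the supremum, over finite sets, of any nonnegative integer-valued function of the size of the set and its VC and lower VC dimensions. Finiteness of the fat-shattering dimension at every scale is the model for a scale-sensitive condition.

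Call a family of classes $(H_y)_{y\in\Omega}$ *continuous* if, for each finite $A$, the trace $H_y|_A$ depends on only finitely many coordinates of $y$.

**Lemma 2.** Let $(H_y)$ be continuous. The set of $y$ for which $H_y$ satisfies a given scale-free condition is $\Sigma^0_3$. For a scale-sensitive condition, this set is $\Sigma^0_4$.

*Proof.* The set $\{y:d(H_y)\le k\}$ is an intersection of clopen sets, so it is closed. Hence "$d(H_y)<\infty$" defines a $\Sigma^0_2$ set, and "all $d_i(H_y)$ are finite" defines a $\Pi^0_3$ set. Now apply the closure properties from Section 2.2. ∎

### 3.3 Comparing the notions

Definition 2 asks for rates and leaves the form of the dimension free. Definition 3 restricts the form and asks for no rates.

Scale-sensitive conditions are so permissive that one of them simply restates sample-testability. Take $d_i(H)=\sup_A m_{H|_A}(1/i)$, over nonempty finite $A$. A tester without queries for $H$ also tests each trace, so sample-testability makes every $d_i$ finite. Conversely, the largest point $n$ among $O(1/\epsilon)$ examples satisfies $D([n])\ge1-\epsilon/2$ with probability $0.99$. One can then pass further examples that fall in $[n]$ to an amplified $(\epsilon/2)$-tester for $H|_{[n]}$.

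So without queries, only scale-free conditions can be excluded. With queries, we exclude both kinds.

## 4 Impossibility of Characterizing Distribution-Free Testing

We begin with three theorems that hold in both models.

**Theorem 1.** Let $\rho:\mathbb N\to\mathbb N$ be nondecreasing, with $\rho(K)\ge\log_2K$. There is a countable class $H$ such that for all $\epsilon\le1/4$,
$$\frac{\rho(\lfloor 1/(4\epsilon)\rfloor)}{80\,\epsilon}\ \le\ q_H(\epsilon)\ \le\ m_H(\epsilon)\ \le\ \frac{25\,\rho(\lfloor 2/\epsilon\rfloor)}{\epsilon}.$$
Consequently, neither sample testing nor query testing has a complexity dimension.

Property testing is often formulated for a family $\mathcal G$ of classes on finite domains. Call $\mathcal G$ *uniformly testable* if $\sup_{G\in\mathcal G}q_G(\epsilon)<\infty$ for every $\epsilon$.

**Theorem 2.** There is no real-valued function $d$ of classes on finite domains such that a family is uniformly testable exactly when $d$ is bounded above on it. The same holds with $m_G$ in place of $q_G$.

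**Theorem 3.** Neither sample-testability nor query-testability is equivalent to a scale-free condition, even among countable classes.

All three follow from one construction, together with an upper and a lower bound on its cost.

**The code.** For $t\in\mathbb N$, choose $v_1,\dots,v_{64t}\in\mathbb F_2^{8t}$ in turn, so that none is a sum of fewer than $t$ earlier ones (including the empty sum). This is possible because
$$\sum_{i\le t}\binom{64t}{i}\le(64e)^t<2^{8t}.$$
Any $t$ of these vectors are linearly independent. Put
$$B_t=\{(\langle a,v_i\rangle)_{i\le64t}:a\in\mathbb F_2^{8t}\}.$$
Then $0\in B_t$ and $|B_t|\le2^{8t}$. Any $t$ coordinates of a uniform member of $B_t$ are independent fair bits.

**The disjunction.** Let $\mathcal P=\{(K,t)\in\mathbb N^2:K\le2^t\}$. For $p=(K,t)\in\mathcal P$, let $Y_p$ be an array of points with $K$ rows and $64t$ columns. Define
$$G_p=\{g\in\{0,1\}^{Y_p}:\text{ at least one row of }g\text{ belongs to }B_t\}.$$

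**The union.** Partition $\mathbb N$ into infinite parts $X_p$, one for each $p\in\mathcal P$, and place $Y_p$ inside $X_p$. Let $F_p$ consist of the members of $G_p$, extended by zero outside $Y_p$. For $P\subseteq\mathcal P$, put
$$H_P=\{0\}\cup\bigcup_{p\in P}F_p.$$

The first lemma shows that the size of the code matters only when $\epsilon<2/K$.

**Lemma 3.** Let $p=(K,t)$. The class $F_p$ has a strong $\epsilon$-tester of cost $\lceil20t/\epsilon\rceil$ that makes no queries. If $K\ge2/\epsilon$, cost $\lceil6/\epsilon\rceil$ suffices. The same holds for $G_p$ on the domain $Y_p$.

*Proof.* Draw $n$ examples, where $n$ is the stated cost. Accept if some member of $F_p$ agrees with all of them. Members of $F_p$ are never rejected. Let $f$ be $\epsilon$-far from $F_p$ under $D$.

If $D(\{f=1\}\setminus Y_p)>\epsilon/2$, the acceptance probability is at most $e^{-\epsilon n/2}\le e^{-3}<0.1$.

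Otherwise, fix a row $j$ and a word $b\in B_t$. Consider the function that equals $b$ on row $j$, equals $f$ on the other rows, and vanishes outside $Y_p$. It belongs to $F_p$. Hence the points of row $j$ where $f$ differs from $b$ have mass greater than $\epsilon/2$.

In particular every row has mass greater than $\epsilon/2$, so this case occurs only when $K<2/\epsilon$. Acceptance requires that, for some pair $(j,b)$, the examples miss the set where $f$ differs from $b$ in row $j$. This has probability at most
$$K2^{8t}e^{-\epsilon n/2}\le2^{9t}e^{-10t}<0.1.$$
The statement for $G_p$ is the special case where $D$ is supported on $Y_p$. ∎

**Lemma 4.** For each $p\in\mathcal P$, let $F'_p$ be a possibly empty set of functions that vanish outside $X_p$. Suppose every nonempty $F'_p$ has a strong $\epsilon$-tester of cost at most $c$. Then $\{0\}\cup\bigcup_pF'_p$ has an $\epsilon$-tester of cost $c+\lceil3/\epsilon\rceil$. It makes queries only if the given testers do.

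*Proof.* Look at $\lceil3/\epsilon\rceil$ examples, and accept if all their labels are zero. Otherwise let $X_p$ contain the first point labelled one. Reject if $F'_p$ is empty. If it is nonempty, run its tester on fresh examples.

A member of the union that takes the value one somewhere in $X_p$ lies in $F'_p$, so members are always accepted. An $\epsilon$-far function satisfies $D(f=1)>\epsilon$ and is $\epsilon$-far from every nonempty $F'_p$. It is rejected with probability at least $0.9(1-e^{-3})>2/3$. ∎

At distance $1/(4K)$, on the other hand, a tester must read a constant fraction of the array.

**Lemma 5.** Let $p=(K,t)$, and suppose that $F_p\subseteq H$ and $H|_{Y_p}\subseteq G_p$. Then $q_H(\epsilon)\ge Kt/10$ for all $\epsilon\le1/(4K)$. The same bound holds for $G_p$ on $Y_p$.

The proof is in the appendix. Since $0\in G_p$, the lemma applies to $H_P$ for every $p\in P$. Let
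$$T_P(\epsilon)=\sup\big(\{1\}\cup\{t:(K,t)\in P\text{ for some }K<2/\epsilon\}\big).$$
Lemmas 3–5 give
$$m_{H_P}(\epsilon)\le\frac{25\,T_P(\epsilon)}{\epsilon},\qquad q_{H_P}\Big(\frac1{4K}\Big)\ge\frac{Kt}{10}\quad\text{for }(K,t)\in P.\tag{1}$$
Therefore, in either model,
$$H_P\text{ is testable}\iff\{t:(K,t)\in P\}\text{ is finite for every }K.\tag{2}$$

*Proof of Theorem 1.* Take $H=H_P$ with $P=\{(K,\rho(K)):K\in\mathbb N\}$. The upper bound follows from (1). For the lower bound, apply Lemma 5 with $K=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$.

Given any $\sigma\in\mathbb N^{\mathbb N}$, choose $\rho(k)=k+20\max_{i\le k}\sigma(i)$. The resulting class is sample-testable and satisfies $q_H(1/(4k))\ge\sigma(k)$ for every $k$. Lemma 1 completes the proof. ∎

*Proof of Theorem 2.* Suppose $d$ exists, for either model. For fixed $K$, the family $\{G_{(K,t)}:t\ge K\}$ is not uniformly testable, by Lemma 5. So there is $t_K\ge K$ with $d(G_{(K,t_K)})\ge K$.

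Thus $d$ is unbounded on $\{G_{(K,t_K)}:K\in\mathbb N\}$. But this family is uniformly testable without queries, by Lemma 3, since for each $\epsilon$ only finitely many of its members have $K<2/\epsilon$. ∎

*Proof of Theorem 3.* Take the clopen sets of Claim 1 for $r=3$, and put $P(y)=\{p\in\mathcal P:y\in C_p\}$.

A finite set $A$ meets finitely many parts $X_p$, and the functions attached to other parts vanish on $A$. Hence $(H_{P(y)})_y$ is continuous. By (2), $H_{P(y)}$ is testable exactly when $y\in E$. Since $E$ is not $\Sigma^0_3$, Lemma 2 excludes every scale-free condition. ∎

### 4.1 Scale-sensitive characterizations

**Theorem 4.** Query-testability is not equivalent to any scale-sensitive condition, even among countable classes on $\mathbb N$.

The additional ingredient is that a hard array becomes easy once an encoding of its contents can be queried. A finite trace cannot show that no such encoding is present.

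Inside $X_p\setminus Y_p$, place disjoint copies $Z_{p,1},Z_{p,2},\dots$ of the finite cube $\{0,1\}^{G_p}$. A point of a copy is thus a map $\varphi:G_p\to\{0,1\}$. For $R\subseteq\mathbb N$ and $g\in G_p$, define $g^R:\mathbb N\to\{0,1\}$ as follows:

- on $Y_p$, it equals $g$;
- at a point $\varphi\in Z_{p,n}$ with $n\in R$, it equals $\varphi(g)$;
- elsewhere, it is zero.

Put $F_p^R=\{g^R:g\in G_p\}$, so that $F_p^\emptyset=F_p$.

**Lemma 6.** If $R\ne\emptyset$, then $F_p^R$ has a strong $\epsilon$-tester of cost $c_0+2\lceil3/\epsilon\rceil$.

*Proof.* Fix $n\in R$ and let $u$ be the restriction of $f$ to $Z_{p,n}$. Run the projection test of Fact 1 on $u$. Then, for each of $\lceil3/\epsilon\rceil$ examples $x$, define $\varphi_x(g)=g^R(x)$, draw a uniform $\psi\in\{0,1\}^{G_p}$, and check that
$$u(\psi)\oplus u(\psi\oplus\varphi_x)=f(x).$$
Accept if all checks pass. Members of $F_p^R$ always pass.

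Let $f$ be $\epsilon$-far from $F_p^R$. If $u$ is more than $1/10$ away from every projection, the first test rejects with probability at least $0.9$. Otherwise $u$ is within $1/10$ of $\varphi\mapsto\varphi(g)$ for some $g$. For every $x$, the left side above then equals $g^R(x)$ with probability at least $0.8$. Since $D(f\ne g^R)>\epsilon$, each example independently causes rejection with probability at least $0.8\epsilon$. The acceptance probability is at most $e^{-2.4}<0.1$. ∎

*Proof of Theorem 4.* Take the closed sets of Claim 1 for $r=4$. Write $\Omega\setminus C_p=\bigcup_nO_{p,n}$ with each $O_{p,n}$ clopen. Define
$$R_p(y)=\{n:y\in O_{p,n}\},\qquad H_y=\{0\}\cup\bigcup_{p\in\mathcal P}F_p^{R_p(y)}.$$
A finite set meets only finitely many of the $X_p$ and $Z_{p,n}$, so this family is continuous. Also, $R_p(y)=\emptyset$ exactly when $y\in C_p$.

Suppose $y\in E$, and fix $\epsilon$. The pairs $p=(K,t)$ are of three kinds.

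- If $y\notin C_p$, Lemma 6 gives a strong tester of cost $O(1/\epsilon)$.
- If $y\in C_p$ and $K\ge2/\epsilon$, Lemma 3 gives one of cost $O(1/\epsilon)$.
- Only finitely many pairs remain, and Lemma 3 gives each a strong tester of finite cost.

By Lemma 4, $H_y$ is query-testable.

Suppose $y\notin E$. Then, for some $K$, we have $F_{(K,t)}\subseteq H_y$ for infinitely many $t$. The trace of $H_y$ on $Y_{(K,t)}$ is $G_{(K,t)}$, so Lemma 5 gives $q_{H_y}(1/(4K))=\infty$.

Thus $H_y$ is query-testable exactly when $y\in E$. Since $E$ is not $\Sigma^0_4$, Lemma 2 excludes every scale-sensitive condition. ∎

## 5 Impossibility of Characterizing Testability on Arbitrary Domains

One could try to avoid Theorem 4 by nesting further suprema and infima over finite configurations. If the characterization is to hold on every domain, this fails too.

For an infinite set $I$, let $V_I$ be the set of its finite subsets. This is a vector space over $\mathbb F_2$ under symmetric difference. The class of *parities* on $V_I$ is
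$$\mathrm{PAR}_I=\{x\mapsto|a\cap x|\bmod2\ :\ a\in V_I\}.$$

**Theorem 5.** $\mathrm{PAR}_I$ is query-testable if and only if $|I|<\aleph_\omega$.

**Corollary 1.** No sentence built from equality and the relation "$h(x)=1$", using negation, arbitrary conjunctions, and quantifiers over individual points and class members, characterizes query-testability. Moreover, if ZFC is consistent, it does not decide whether $\mathrm{PAR}_{\mathbb R}$ is query-testable.

Theorem 5 combines the following upper and lower bounds.

**Lemma 7.** If $|I|\le\aleph_k$ for an integer $k\ge0$, then $\mathrm{PAR}_I$ is query-testable.

*Proof.* We use the monotone compression argument of [BHMSY19]. Every set $V$ with $|V|\le\aleph_k$ has a map $\Psi$ from $V^{k+1}$ to finite subsets of $V$ with this property: each nonempty finite $S\subseteq V$ lies in $\Psi(s_0,\dots,s_k)$ for some $s_0,\dots,s_k\in S$.

To see this, well-order $V$ with order type at most $\omega_k$, and take $s_0=\max S$. If $k=0$, let $\Psi(s_0)=\{v:v\le s_0\}$. If $k>0$, this initial segment has cardinality at most $\aleph_{k-1}$, and we apply its inductively given map to $s_1,\dots,s_k$.

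Take $V=V_I$, which has the same cardinality as $I$. The tester draws $n$ examples and chooses a tuple of them whose image $W$ under $\Psi$ contains all $n$. A union bound over tuples of indices gives
$$\Pr[D(W)<1-\epsilon/2]\le n^{k+1}(1-\epsilon/2)^{n-k-1}.$$
This is at most $0.1$ for a suitable $n=n(k,\epsilon)$.

Let $U$ be the finite subspace spanned by $W$. Run the linearity test of Fact 1 on $f|_U$. Then take $\lceil6/\epsilon\rceil$ fresh examples. For each such example $x$ that lies in $U$, check that $f(z)\oplus f(z+x)=f(x)$ for a uniform $z\in U$. Parities always pass.

Suppose $f$ is $\epsilon$-far from $\mathrm{PAR}_I$ and $D(U)\ge1-\epsilon/2$. Every linear function $\ell$ on $U$ is the restriction of a parity, so $D(\{x\in U:f(x)\ne\ell(x)\})>\epsilon/2$. As in Lemma 6, either the linearity test rejects with probability at least $0.9$, or each fresh example causes rejection with probability at least $0.4\epsilon$. The overall rejection probability is at least $0.9^2>2/3$. ∎

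**Lemma 8.** If $|I|\ge\aleph_\omega$, then $q_{\mathrm{PAR}_I}(1/4)=\infty$.

The proof is in the appendix.

*Proof of Corollary 1.* Let $I$ and $I'$ be infinite. A bijection between finite subsets of $I$ and $I'$ induces bijections between the points, and between the parities, supported on those subsets. These preserve evaluation. The bijection can always be extended to cover the support of one more point or parity on either side.

By induction on formulas, $\mathrm{PAR}_I$ and $\mathrm{PAR}_{I'}$ therefore satisfy the same sentences of the stated kind. Taking $|I|=\aleph_0$ and $|I'|=\aleph_\omega$ in Theorem 5 proves the first assertion.

For the second, both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}=\aleph_{\omega+1}$ are consistent with ZFC if ZFC is consistent [J03]. ∎

## 6 Discussion

Distribution-free testing has the same examples, labels and distance as PAC learning, but it has no analogue of the VC dimension. One reason is the absence of boosting. Fix $K$ and take $P=\{(K,t):t\ge K\}$. By (1), $H_P$ can be tested with $25/\epsilon$ examples whenever $\epsilon\ge2/K$, and cannot be tested at any finite cost when $\epsilon\le1/(4K)$.

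The cofinality argument, and the gluing of hard instances at vanishing scales, are due to Lechner and Ben-David [LB23]. Hanneke et al. [HMPSW26] prove related impossibility results for learning with multiple correct answers. The closest precedent for Theorem 1 is Goldreich's hierarchy theorem [G19], which realizes essentially arbitrary functions of $\epsilon$ as query complexities under the uniform distribution. Our upper bounds hold under every unknown distribution, with one-sided error and no queries. Our lower bounds allow adaptive queries and two-sided error.

Several components are standard. Codes with large dual distance are known to be hard to test [BHR05]. Appending an encoded proof to make a property testable is used in [FF06]. Obtaining distribution-free testers by self-correction is due to Halevy and Kushilevitz [HK07]. The threshold $\aleph_\omega$ entered learning theory through [BHMSY19], and appears again for positive-only learning in [BMM26]. Those two results restrict the learner's output to the class. A tester outputs only a bit, and in Lemma 8 the obstruction lies in choosing the queries.

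Our results concern characterizations that apply to all classes. They leave room for sharp dimension bounds on particular families. The testers in Theorem 5, like the learners in [BHMSY19], are arbitrary functions with no computability or Borel requirement. Theorems 1–4 use only finite or countable domains.

## Appendix A: Proofs

*Proof of Lemma 5.* Consider an $\epsilon$-tester of cost $q$, and let $D$ be uniform on $Y_p$. Let $f_0$ be uniformly random on $Y_p$ and zero elsewhere. For $j\in[K]$, obtain $f_j$ from $f_0$ by replacing row $j$ with an independent uniform member of $B_t$. Since $f_j\in F_p$, it is accepted with probability at least $2/3$.

By Hoeffding's inequality, a uniform row is within Hamming distance $16t$ of a fixed word with probability at most $e^{-8t}$. So, except with probability
$$K2^{8t}e^{-8t}\le(2^9e^{-8})^t<\frac15,$$
every row of $f_0$ is at distance more than $16t$ from $B_t$. In that case $f_0$ is $1/(4K)$-far from $H$. Hence $f_0$ is accepted with probability at most $\frac15+\frac45\cdot\frac13=\frac7{15}$.

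A transcript consists of the examples, the chosen tree and the answers to its queries. It reveals at most $2q$ values of the function. A transcript that reveals at most $t$ distinct positions of row $j$ has the same probability under $f_0$ and $f_j$, by the $t$-wise independence of $B_t$. The two acceptance probabilities differ by at least $\frac23-\frac7{15}=\frac15$. Therefore, for every $j$,
$$\Pr_{f_0}[\text{more than }t\text{ positions of row }j\text{ are revealed}]\ge\frac15.$$
At most $2q/t$ of these $K$ events can hold together. Summing over $j$ gives $K/5\le2q/t$. The same argument applies to $G_p$ on $Y_p$. ∎

The remaining proof uses Kuratowski's free set theorem.

**Fact 2** ([Ku51]). Let $k\in\mathbb N$ and $|I|\ge\aleph_k$. Let $\Phi$ map the $k$-element subsets of $I$ to finite subsets of $I$. Then there is $J\subseteq I$ with $|J|=k+1$ such that $j\notin\Phi(J\setminus\{j\})$ for every $j\in J$.

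*Proof of Lemma 8.* Suppose there is a $\frac14$-tester of cost $q\ge1$. Put $M=q+2^q$ and $N=100q^2$, and choose a prime $w\ge100MNq$. We find a set of variables on which the queries use only variables seen in the examples. On that set we build a far function that the tester cannot tell from a parity.

*Step 1: restricting the queries.* For each labelled sample, fix a finite set of trees that the tester selects with total probability at least $0.99$. Call these trees *typical*.

For $T\subseteq I$ of size $w^3-1$, consider all labelled samples whose $q$ points are subsets of $T$. There are finitely many. Let $\Phi(T)$ be the union of all query points, viewed as subsets of $I$, in their typical trees. This set is finite, so Fact 2 provides a set $J$ of size $w^3$.

Suppose the sample points $x_1,\dots,x_q$ are subsets of $J$, and $y$ is a query point in a typical tree for that sample. Then
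$$y\cap J\subseteq x_1\cup\dots\cup x_q.\tag{3}$$
Indeed, if $j\in J$ lies in no sample point, then $y\subseteq\Phi(J\setminus\{j\})$, so $j\notin y$.

*Step 2: a far function.* Identify $J$ with $\mathbb F_w^3$, and let $\mathcal L\subseteq V_I$ be the set of affine lines. Each line has $w$ elements, two lines share at most one element, and $|\mathcal L|=w^2(w^2+w+1)\ge w^4$. Let $D$ be uniform on $\mathcal L$.

For each line $x$, independently choose a fair bit $b_x$ and a uniform element $i_x\in x$. For $y\in V_I$ define
$$f(y)=\sum_{x\in\mathcal L}b_x\,\mathbf 1[i_x\in y]\,\mathbf 1[\,|x\cap y|>q\,]\pmod2.$$
Then $f(x)=b_x$ for every line $x$. Parities have at most $2^{w^3}$ distinct restrictions to $\mathcal L$. By Hoeffding's inequality, $f$ fails to be $\frac14$-far from $\mathrm{PAR}_I$ under $D$ with probability at most $2^{w^3}e^{-w^4/8}<0.01$.

*Step 3: a parity.* Independently draw a list of $N$ lines from $D$. Let $D'$ be the distribution of a uniformly chosen entry of the list, and let $\Lambda$ be the set of listed lines. The function
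$$\ell(y)=\sum_{x\in\Lambda}b_x\,\mathbf 1[i_x\in y]\pmod2$$
is a parity.

Choose $q$ independent uniform positions in the list, and let $x_1,\dots,x_q$ be their entries. Run the tester on these points twice, once with $f$ and once with $\ell$. Couple the runs so that they select the same tree whenever their labelled samples coincide.

The run with $\ell$ is a run on a parity under $D'$, so it accepts with probability at least $2/3$. The chosen positions are distinct with probability at least $1-q^2/N=0.99$. Conditioned on this, the sample points are independent draws from $D$, independent of $f$. By Step 2, the run with $f$ accepts with probability at most $1/3+0.02$.

*Step 4: the two runs usually agree.* Let $Q$ consist of the sample points and all query points in the tree of the run with $f$. Then $|Q|\le M$. The labels of the examples in that run are the bits $b_{x_s}$, so $(Q,\Lambda)$ is independent of the elements $(i_x)_{x\in\mathcal L}$.

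With probability at least $0.99$ the tree is typical, and then every $y\in Q$ satisfies (3). For such $y$, a line outside $\{x_1,\dots,x_q\}$ meets $y$ in at most $q$ elements. So only lines in $\Lambda$ contribute to $f(y)$.

In that case, $f(y)\ne\ell(y)$ requires a line $x\in\Lambda$ with $|x\cap y|\le q$ and $i_x\in y$. The probability that such a pair $(x,y)\in\Lambda\times Q$ exists is at most $NMq/w\le0.01$.

Hence, with probability at least $0.98$, the functions $f$ and $\ell$ agree on $Q$, and the two runs give the same answer. This yields $2/3\le1/3+0.04$, a contradiction. ∎
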